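# Error probabilities and optimality of goodness of fit tests with arbitrary local levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A goodness of fit (GOF) test that compares each order statistic with a critical value can be described by its local levels. We show how arbitrary local levels determine the error probabilities. For every sample size and every one-sided test of this kind, minus the logarithm of the acceptance probability equals, up to universal constant factors, an explicit entropy integral of the local levels. No regularity is assumed, and the same formula gives the exponent of the type II error under every alternative. We then prove that these tests are minimax among all tests up to a factor of four in both error probabilities, simultaneously against all one-sided pointwise deviations from the null distribution function. Finally, we characterize the sequences of alternatives that can be detected by some choice of local levels.

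## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a continuous distribution function $F$ on $[0,1]$, and that uniformity of $F$ is to be tested. Any simple continuous null hypothesis reduces to this one. We write $\mathbb E_F$ for expectation under $F$ and $\mathbb E_0$ for expectation under the null hypothesis. Critical values $c_1,\dots,c_n\in[0,1]$ define the one-sided GOF test

$$\varphi=1\quad\text{iff}\quad X_{i:n}\le c_i\ \text{ for some } i. \tag{1.1}$$

Together with upper critical values $\tilde c_i$ they define the two-sided test

$$\tilde\varphi=1\quad\text{iff}\quad X_{i:n}\le c_i\ \text{ or }\ X_{i:n}\ge\tilde c_i\ \text{ for some } i. \tag{1.2}$$

The critical values need not be monotone. Examples are the Kolmogorov–Smirnov (KS), Berk–Jones [3], higher criticism (HC) [8] and phi-divergence tests [18].

Section 1.1 recalls local levels and the questions they raise. Sections 1.2 and 1.3 review earlier work, and Section 1.4 summarizes our results.

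### 1.1. GOF tests in terms of local levels

Let $U_1<\dots<U_n$ be uniform order statistics. The local levels of (1.1) are

$$\alpha_i=\mathbb P(U_i\le c_i),\qquad i=1,\dots,n,$$

and the global level is $\alpha=\mathbb E_0\varphi$. Gontscharuk, Landwehr and Finner [16] introduced local levels as a measure of local sensitivity. They proposed to design tests by prescribing large local levels where deviations are expected. This proposal leads to three questions.

1. Which local levels are compatible with a given global level, and what power do they give?
2. Could a test of a different form provide the same local sensitivity at a much smaller level?
3. Which alternatives can be detected when the local levels may be tailored freely?

### 1.2. Known relations between local and global levels

According to [16], equal local levels $a_n$ give asymptotic level $\alpha$ iff

$$a_n\sim\frac{-\log(1-\alpha)}{2\log n\,\log\log n}.$$

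A proof is given in [15]; see also [24]. Other results also concern special boundaries. Li and Siegmund [21] derive large deviation approximations for smooth convex boundaries, Dümbgen and Wellner [9] treat boundaries suggested by the law of the iterated logarithm, and Ford [14] gives uniform estimates for straight lines. For any given boundary the level can be computed numerically, for example as in [23].

For Gaussian processes, the classical result is the Kolmogorov–Erdős integral test [10]. The closest predecessor of our first theorem is due to Khoshnevisan, Levin and Méndez-Hernández [20, Corollary 1.3]. They show that a stationary Ornstein–Uhlenbeck process exceeds a constant $z>1$ on a closed set $E\subset[0,1]$ with probability comparable to $1-\Phi(z)$ times the packing number of $E$ at scale $z^{-2}$. Small non-crossing probabilities of Gaussian processes are studied through a variational problem in [17].

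### 1.3. Power and optimality

Sufficient conditions for consistency of particular tests are given in [8, 9, 18], and consistency of the KS test is studied in [11]. Ditzhaus and Janssen [7] give one sufficient condition for consistency of the HC test and another for its failure. Arias-Castro and Ying [2] examine the limits of all threshold tests in certain mixture models. Local powers were introduced, for two samples, by Finner and Gontscharuk [13].

Birnbaum [4] and Chapman [5] assessed one-sided tests by their minimal power against distribution functions passing through a given point. We use this criterion to compare (1.1) with all tests. A different restriction on all GOF tests is due to Janssen [19], who showed that substantial local power is confined to finitely many directions.

### 1.4. Results and outline of the paper

Section 2 answers the first question by the formula

$$-\log(1-\alpha)\asymp\int_0^1\frac{N(a)}{1-a}\,da,$$

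where $N(a)$ is a covering number of the set of ranks with local level above $a$. Here and below, $\asymp$ means that the ratio of the two sides lies between two positive universal constants. The formula holds for all $n$ and all critical values, so it covers the Gaussian, Poisson and large deviation ranges at once.

Section 3 answers the second question in the negative, with an explicit factor of four. Section 4 answers the third by a necessary and sufficient condition. Section 5 contains concluding remarks. The proofs are given in Appendices A, B and C.

## 2. Error probabilities in terms of local levels

Put

$$t_i=\frac{i}{n+1},\qquad v_i=(n+1)t_i(1-t_i),\qquad \ell_i=\log\frac{t_i}{1-t_i},\qquad L(a)=\log\frac ea .$$

We assign to the $i$th local test the position

$$\tau_i=\log\frac{\max(t_i,c_i)}{1-t_i}.$$

If $\alpha_i\le1/e$, then $c_i\le t_i$, and $\tau_i$ is simply the log-odds $\ell_i$ of the rank. For $0<a<1$, let $N(a)$ be the least number of closed intervals of length $1/L(a)$ that cover $\{\tau_i:\alpha_i>a\}$. Define

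$$J(c_1,\dots,c_n)=\int_0^1\frac{N(a)}{1-a}\,da\in[0,\infty].$$

**Theorem 2.1 (Global level in terms of local levels).** *There is a universal constant $C$ such that, for all $n$ and all $c_1,\dots,c_n\in[0,1]$, the test (1.1) satisfies*

$$C^{-1}J(c_1,\dots,c_n)\le-\log(1-\mathbb E_0\varphi)\le C\,J(c_1,\dots,c_n).$$

Under $F$, the test rejects with the same probability as the test with critical values $F(c_i)$ does under the null hypothesis. Hence, for every continuous $F$,

$$-\log(1-\mathbb E_F\varphi)\asymp J\big(F(c_1),\dots,F(c_n)\big). \tag{2.1}$$

In this integral the local powers $\mathbb P_F(X_{i:n}\le c_i)$ replace the local levels. For any sequence of one-sided tests and any sequence of alternatives, the power therefore tends to one iff the integral tends to infinity. It tends to zero iff the integral does.

**Remark 2.1.** The level of a two-sided test lies between the maximum and the sum of the levels of its two halves. Thus

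$$\mathbb E_0\tilde\varphi\asymp\min\{1,\ J(c_1,\dots,c_n)+J(1-\tilde c_n,\dots,1-\tilde c_1)\}.$$

**Remark 2.2.** For large local levels, $\tau_i$ cannot be replaced by $\ell_i$. If all $c_i=1/2$, then $-\log(1-\alpha)=n\log2$, whereas the positions $\ell_i$ would give an integral of order $n\log n$.

For local levels that do not oscillate, the integral reduces to a weighted Bonferroni sum.

**Theorem 2.2 (Contribution of a single rank).** *Suppose that $\alpha_i\le1/e$ for all $i$. Put $\alpha_0=\alpha_{n+1}=0$ and*

$$S=\sum_{i=1}^n\alpha_i\min\Big\{1,\frac{L(\alpha_i)}{v_i}\Big\},\qquad V=\sum_{i=0}^n|\alpha_{i+1}-\alpha_i|.$$

*Then, with a universal constant $C$,*

$$C^{-1}\big(S+\max_i\alpha_i\big)\le-\log(1-\alpha)\le C(S+V).$$

The two bounds have the same order if $(\alpha_i)$ consists of a bounded number of monotone pieces.

**Remark 2.3.** For equal local levels $a\le1/e$ we obtain

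$$-\log(1-\alpha)\asymp aL(a)\log\{1+n/L(a)\},$$

in agreement with [15, 16]. Theorem 2.2 also explains an observation in [16, Section 7]: the central local levels of the HC test are as large as those in the moderate tails, although only the latter matter asymptotically. Both have order $1/(\log n\log\log n)$. But the weights $1/v_i$ have a bounded sum over $n/4\le i\le3n/4$, and a sum of order $\log n$ over the moderate tails.

## 3. Optimality among all tests

Let $\psi:[0,1]^n\to[0,1]$ be any test, possibly randomized. For $0<x<y\le1$ define

$$b_\psi(x,y)=\sup\{\mathbb E_F(1-\psi):F(x)\ge y\}.$$

This function records the sensitivity that $\psi$ guarantees against a deviation of any size at any location. The next theorem shows that a single test of the form (1.1) matches the whole function.

**Theorem 3.1 (Completeness up to a constant factor).** *Let $0<s<1$, and let $\psi$ be any test with $\mathbb E_0\psi<(1-s)^2$. There is a test $\varphi$ of the form (1.1) such that*

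$$\mathbb E_0\varphi\le\frac{\mathbb E_0\psi}{(1-s)^2}\qquad\text{and}\qquad b_\varphi(x,y)\le\frac{b_\psi(x,y)}{s^2}\quad\text{for all }0<x<y\le1 .$$

For $s=1/2$ both factors equal four. If $s=s_n\to0$ slowly enough, uniform consistency is preserved with no increase in the asymptotic level. Applying the theorem also to the reflected sample gives a test of the form (1.2) that covers deviations in both directions, with twice the bound on the level.

Now let $\Gamma$ be any non-empty set of pairs $(x,y)$ with $0<x<y\le1$, and consider the alternative

$$\mathcal A_\Gamma=\{F:F(x)\ge y\ \text{ for some }(x,y)\in\Gamma\}.$$

This includes separation in any one-sided weighted Kolmogorov distance or supremum-type phi-divergence. Let $\alpha^*(\Gamma,\beta)$ be the infimum of the levels of all tests with type II error at most $\beta$ on $\mathcal A_\Gamma$. Put

$$Z(x)=\#\{j:X_j\le x\},\qquad j_\beta(y)=\max\{j\ge0:\mathbb P(\mathrm{Bin}(n,y)<j)\le\beta\}.$$

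Let $\varphi_{\Gamma,\beta}$ reject iff $Z(x)\ge j_\beta(y)$ for some $(x,y)\in\Gamma$. Up to a null set, this test has the form (1.1).

**Theorem 3.2 (Minimax level).** *For all $n$, all $\Gamma$ and $0<\beta<1/4$,*

$$\tfrac14\,\mathbb E_0\varphi_{\Gamma,4\beta}\le\alpha^*(\Gamma,\beta)\le\mathbb E_0\varphi_{\Gamma,\beta}.$$

Theorem 2.1 evaluates both bounds. So the integral $J$ restricts the sensitivity of every test, whatever its form.

**Remark 3.1.** Every non-trivial test (1.1) with local levels below $1-\beta$ equals $\varphi_{\Gamma,\beta}$ for $\Gamma=\{(c_i,q_i):c_i>0\}$, where $\mathbb P(U_i>q_i)=\beta$. Here $\mathcal A_\Gamma$ consists of the alternatives against which some local test has power at least $1-\beta$. Any test with power at least $1-\beta/4$ on this class has level at least $\mathbb E_0\varphi/4$. In this sense, each such choice of local levels is nearly optimal for its own class of alternatives.

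## 4. Alternatives detectable by tailored local levels

We now allow the critical values to depend on a known alternative $F$. Divide the ranks into the windows

$$W_k=\{i:k\log2\le\ell_i<(k+1)\log2\},\qquad k\in\mathbb Z,$$

and put

$$\mu_i=\frac{\sqrt n\,(F(t_i)-t_i)}{\sqrt{t_i(1-t_i)}},\qquad m_k=\max_{i\in W_k}(\mu_i)_+ ,$$

with $m_k=0$ for an empty window. Let $m_{(1)}\ge m_{(2)}\ge\cdots$ be the decreasing rearrangement of $(m_k)$, and define

$$T_n^+(F)=\max_{r\ge1}\ m_{(r)}\sqrt{\log(er)} .$$

Define $T_n(F)$ in the same way, with $|\mu_i|$ in place of $(\mu_i)_+$.

**Theorem 4.1 (Detection boundary of the class).** *Let $(F_n)$ be any sequence of continuous distribution functions on $[0,1]$. There are tests $\varphi_n$ of the form (1.1) with*

$$\mathbb E_0\varphi_n\to0\qquad\text{and}\qquad\mathbb E_{F_n}\varphi_n\to1$$

*iff $T_n^+(F_n)\to\infty$. Such tests of the form (1.2) exist iff $T_n(F_n)\to\infty$.*

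Thus a union-intersection test can detect an alternative whose standardized deviations tend to zero uniformly. However, spreading a deviation over $r$ windows gains only a factor $\sqrt{\log(er)}$.

**Remark 4.1.** Consider the beta-uniform mixture $F_n(x)=(1-\varepsilon_n)x+\varepsilon_n\sqrt x$ with $\varepsilon_n\to0$. Here

$$\mu_i=\varepsilon_n\sqrt n\,\Big(\frac{1-\sqrt{t_i}}{1+\sqrt{t_i}}\Big)^{1/2}.$$

So some choice of local levels detects $F_n$ iff $\varepsilon_n\sqrt{n\log\log n}\to\infty$. The squared Hellinger distance of $F_n$ from the uniform distribution has order $\varepsilon_n^2\log(1/\varepsilon_n)$. Hence the Neyman–Pearson test detects $F_n$ iff $\varepsilon_n\sqrt{n\log n}\to\infty$. Between these rates the alternative is detectable, but not by any test of the form (1.1) or (1.2). This is compatible with Theorem 3.1, which concerns power guaranteed over a class of alternatives.

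## 5. Concluding remarks

The results support the interpretation of local levels proposed in [16]. An explicit integral determines, up to constants, which local levels can be afforded. No test of another form guarantees much better pointwise sensitivity. What tailoring can achieve against a single alternative is described by $T_n$.

We have not optimized the constant in Theorem 2.1, so a particular test should still be calibrated numerically. We do not know whether the factors in Theorem 3.1 are best possible. For two-sided tests, Remark 2.1 gives the order of the rejection probability but not the exponent of a small acceptance probability. That exponent also depends on how narrow the acceptance band is.

## Appendix A: Proofs of Section 2

The letters $C$ and $\gamma$ denote positive universal constants that may change from line to line. Let $K(t,c)$ be the Kullback–Leibler divergence of the Bernoulli law with parameter $t$ from that with parameter $c$. We use the elementary relations

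$$v_i\ge\tfrac12,\qquad |\log(v_i/v_j)|\le|\ell_i-\ell_j|,\qquad \ell_{i+1}-\ell_i\asymp1/v_i. \tag{A.1}$$

A real random variable with a log-concave density has a log-concave survival function, and it exceeds its mean with probability at least $1/e$; see [22]. In particular,

$$1/e\le\mathbb P(U_i\le t_i)\le1-1/e. \tag{A.2}$$

If some $c_i=1$, both sides in Theorem 2.1 are infinite. Ranks with $c_i=0$ can be omitted. For the remaining ranks put

$$E_i=\{U_i\le c_i\},\qquad Y_i=\ell_i-\operatorname{logit}U_i,\qquad y_i=\ell_i-\operatorname{logit}c_i,$$

so that $E_i=\{Y_i\ge y_i\}$.

For a set $I$ of ranks, let $\Lambda(I)=-\log\mathbb P(\bigcap_{i\in I}E_i^c)$, and let $J(I)$ be the integral formed from the ranks in $I$. Both set functions are monotone and subadditive. For $\Lambda$, subadditivity follows from Harris' inequality, since the events $E_i^c$ are increasing in the independent observations.

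The density of $Y_i$ is proportional to $e^{-D_i(y)}$, where

$$D_i(y)=(n+1)K(t_i,u),\qquad \operatorname{logit}u=\ell_i-y.$$

Put $H_i(y)=-\log\mathbb P(Y_i\ge y)$.

**Lemma A.1.**

(a) *$D_i(y)\asymp v_iy^2$ for $|y|\le3$, and $D_i(y)\ge\gamma v_i|y|$ for $|y|\ge1$.*

(b) *For $y\ge0$ and either sign, $D_i(\pm y)\le-\log\mathbb P(\pm Y_i\ge y)\le C(1+D_i(\pm y))$.*

(c) *$H_i$ is convex, and $H_i'(y)\le C\sqrt{v_i(1+H_i(y))}$ for $0\le y\le1$.*

*Proof.* We drop the index. We have $D(0)=D'(0)=0$ and $D''(y)=(n+1)u(1-u)$. Thus $D''(0)=v$ and $e^{-|h|}\le D''(y+h)/D''(y)\le e^{|h|}$. This and convexity give (a).

In (b) the two signs are treated alike. The inequality $D(y+h)\ge D(y)+D(h)$ for $y,h\ge0$ gives $\mathbb P(Y\ge y)\le e^{-D(y)}$. Let $h_0=v^{-1/2}\le\sqrt2$. By (a) and convexity, $\int e^{-D}\le Ch_0$ and $y\sqrt v\le C(1+D(y))$. For $0\le h\le h_0$ it follows that

$$D(y+h)=D(h)+yD'(h)+\int_0^y(y-z)D''(z+h)\,dz\le C(1+D(y)).$$

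Integrating the density over $[y,y+h_0]$ completes (b).

For (c), convexity follows from log-concavity. With $h=\max(y,h_0)$, parts (a) and (b) give

$$H'(y)\le H(y+h)/h\le Cvh\le C\sqrt{v(1+H(y))}.\qquad\square$$

The next lemma combines different windows. Its proof follows the standard spectral argument for random walks on expanders; cf. [1].

**Lemma A.2.** *For arbitrary critical values,*

$$\Lambda(I)\ge\frac18\sum_k\mathbb P\Big(\bigcup_{i\in I\cap W_k}E_i\Big).$$

*Proof.* For $i<j$, the squared maximal correlation of $U_i$ and $U_j$ is $e^{-(\ell_j-\ell_i)}$; cf. [26]. Indeed, with rising factorials,

$$\mathbb E[U_i^m\mid U_j]=\frac{(i)_m}{(j)_m}U_j^m,\qquad \mathbb E[(1-U_j)^m\mid U_i]=\frac{(n+1-j)_m}{(n+1-i)_m}(1-U_i)^m .$$

The composition of the two conditional expectations is self-adjoint and preserves the polynomials of degree at most $m$. Its eigenvalues are the products of the two displayed coefficients, and the largest non-trivial one has $m=1$.

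List in increasing order the non-empty windows whose indices have a given parity. Let $\mathcal H_1,\dots,\mathcal H_R$ be the σ-fields generated by their order statistics, and let $\mathcal H_{R+1}$ be trivial. Let $A_r$ be the event that no $E_i$ with $i\in I$ occurs in the $r$th window. The order statistics form a Markov chain, so the squared maximal correlation of $\mathcal H_r$ and $\mathcal H_{r+1}$ is at most $1/2$.

Put $f_1=1$ and $f_{r+1}=\mathbb E[1_{A_r}f_r\mid\mathcal H_{r+1}]$. Then $f_{R+1}=\mathbb P(\bigcap A_r)$, and

$$\mathbb Ef_{r+1}^2\le\tfrac12(\mathbb E1_{A_r}f_r)^2+\tfrac12\mathbb E1_{A_r}f_r^2\le\big(1-\tfrac12\mathbb P(A_r^c)\big)\mathbb Ef_r^2 .$$

Hence $\Lambda(I)\ge\frac14\sum_r\mathbb P(A_r^c)$. Choose the parity with the larger sum. $\square$

**Lemma A.3.** *There is a universal $\delta\in(0,1)$ with the following property. Let $0<a\le1$. If $\alpha_i\le a$ and $|\ell_i-\ell_j|\le\delta/L(a)$ for all $i,j\in B$, then $\mathbb P(\bigcup_{i\in B}E_i)\le Ca$.*

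*Proof.* We may assume that $a\le1/e$, that $\alpha_i=a$ on $B$, and that $B$ has at least two elements. Write $L=L(a)$ and $j=\min B$. For $i\in B$, relations (A.1) give

$$i\asymp j,\qquad L\le C\delta v_i,\qquad i-j\le Cv_i/L .$$

For small $\delta$, Lemma A.1 and (A.2) now imply $0\le y_i\le1$.

Use Rényi's representation $S_i:=-\log U_i=\sum_{l=i}^n\xi_l/l$ with independent standard exponential variables $\xi_l$. Put $s_i=-\log c_i$ and $R_i=S_j-S_i$. The hazard rate of $S_i$ at $s_i$ is

$$h_i=\frac{H_i'(y_i)}{1-c_i}\le\frac{C\sqrt{v_iL}}{1-t_i}=Ci\sqrt{L/v_i}.$$

For small $\delta$ this is at most $j/2$, and therefore

$$\log\mathbb Ee^{h_i(R_i-\mathbb ER_i)}\le\sum_{l=j}^{i-1}\frac{h_i^2}{l^2}\le C.$$

Since $S_i$ has a log-concave density, $\mathbb P(S_i\ge s_i-x)\le ae^{h_ix}$ for all real $x$. Conditioning on $R_i$, which is independent of $S_i$, gives $\mathbb P(S_j\ge s_i+\mathbb ER_i)\le Ca$. In particular, $\mathbb P(S_j\ge s^*)\le Ca$ for $s^*=\min_{i\in B}(s_i+\mathbb ER_i)$.

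Consider the event that $i$ is the largest rank in $B$ for which $E_i$ occurs. It is independent of $R_i$. On this event, $R_i\ge\mathbb ER_i$ implies $S_j\ge s^*$. Since $\mathbb P(R_i\ge\mathbb ER_i)\ge1/e$, summing over $i$ yields

$$\mathbb P\Big(\bigcup_{i\in B}E_i\Big)\le e\,\mathbb P(S_j\ge s^*)\le Ca.\qquad\square$$

**Lemma A.4.** *If $i<j$ lie in the same window and $c_i\le t_i$, then*

$$\mathbb P(E_i\cap E_j)\le C(\alpha_i+\alpha_j)\exp\big(-\gamma(j-i)\min\{1,L(\alpha_i)/v_i\}\big).$$

*Proof.* Put $d=j-i$, so that $d<i$ and $d\le Cv_i$. Let $G_1,G_2,G_3$ be independent gamma variables with shapes $i$, $d$ and $n+1-j$. Represent

$$U_i=\frac{G_1}{G_1+G_2+G_3},\qquad U_j=\frac{G_1+G_2}{G_1+G_2+G_3}.$$

Let $\bar G_1,\bar G_2,\bar G_{23}$ be $G_1,G_2,G_2+G_3$ divided by their means. Then

$$Y_i=\xi+\eta,\qquad \xi=\log(\bar G_2/\bar G_1),\qquad\eta=\log(\bar G_{23}/\bar G_2).$$

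The ratio of two independent gamma variables is independent of their sum. Hence $\xi$ is independent of $U_j$, and $\eta$ is independent of $U_i$. It follows that

$$\mathbb P(E_i\cap E_j)\le\alpha_j\mathbb P(\xi\ge y_i/2)+\alpha_i\mathbb P(\eta\ge y_i/2).$$

All three normalized variables have shape at least $d$. By Chernoff's bound, both probabilities on the right are at most $2\exp(-\gamma d\min(1,y_i)^2)$. If $y_i\ge1$, this proves the claim. Otherwise Lemma A.1 gives $y_i^2\ge(\gamma L(\alpha_i)-1)/v_i$, and we use $d\le Cv_i$. $\square$

**Lemma A.5.** *If $I$ lies in one window and $c_i\le t_i$ on $I$, then $\mathbb P(\bigcup_{i\in I}E_i)\asymp J(I)$.*

*Proof.* For $m\ge1$, let $I^{(m)}=\{i\in I:e^{-m}<\alpha_i\le e^{1-m}\}$. Choose a maximal subset $Q_m\subset I^{(m)}$ whose positions are at least $1/m$ apart, and put $\Sigma=\sum_me^{-m}|Q_m|$.

For $e^{-m-1}<a\le e^{-m}$ we have $N(a)\ge|Q_m|$, so $J(I)\ge\gamma\Sigma$. Conversely, $I^{(m)}$ is a union of $|Q_m|$ sets $B$ whose positions have diameter at most $2/m$. By (A.2) and Lemma A.3, each of them satisfies

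$$J(B)\le e\int_0^{e^{1-m}}\Big(1+\frac{2L(a)}m\Big)da\le Ce^{-m},\qquad \mathbb P\Big(\bigcup_{i\in B}E_i\Big)\le Ce^{-m}.$$

Thus $J(I)\asymp\Sigma$ and $\mathbb P(\bigcup_IE_i)\le C\Sigma$.

For the lower bound we use the second moment method, as in [10, 20]. Let $X$ count the events $E_i$, $i\in\bigcup Q_m$, that occur. Then $\mathbb EX\ge\Sigma$. Fix one value $v$ of $v_i$ in the window, and put $\theta_m=\min(1,m/v)$.

Let $i\in Q_m$ and $j\in Q_{m'}$ with $m'\ge m$. The geometric mean of the bound in Lemma A.4 and the trivial bound $e^{1-m'}$ gives

$$\mathbb P(E_i\cap E_j)\le Ce^{-m}e^{-(m'-m)/2}e^{-\gamma|i-j|\theta_m}.$$

This also holds for $i=j$. By (A.1), distinct ranks in $Q_{m'}$ differ by at least $\gamma/\theta_{m'}$. Hence

$$\sum_{j\in Q_{m'}}e^{-\gamma|i-j|\theta_m}\le C\theta_{m'}/\theta_m\le Cm'/m .$$

Summing over $m'\ge m$, and then over $i$ and $m$, gives $\mathbb EX^2\le C\Sigma$. Therefore $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge\gamma\Sigma$. $\square$

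The next two lemmas concern ranks with $c_i\ge t_i$. For these ranks put

$$\kappa_i=(n+1)K(t_i,c_i),\qquad\omega_i=e^{\tau_i}=\frac{c_i}{1-t_i}.$$

**Lemma A.6.** *If $c_i\ge t_i$ and $\omega_i\le2\omega_j$ for all $i,j\in B$, then $\Lambda(B)\le C(1+\max_B\kappa_i)$.*

*Proof.* For $c\ge t$, write $1-c=(1-t)e^{-s}$ and $\omega=c/(1-t)$. Then

$$\frac{\partial}{\partial s}K(t,c)=\frac{1-e^{-s}}{t/(1-t)+1-e^{-s}}=\frac{1-e^{-s}}{\omega}.$$

This function of $s$ is increasing and concave, and it vanishes at zero. With $\chi(s)=s(1-e^{-s})$ we get

$$\frac{\chi(s)}{2\omega}\le K(t,c)\le\frac{\chi(s)}{\omega}. \tag{A.3}$$

Let $s_i$ correspond to $(t_i,c_i)$, and put $s=\max_Bs_i$, $j=\min B$ and $l=\max B$. Let $M_i=(1-U_i)/(1-t_i)$. The process $(M_i/M_j)_{i\ge j}$ is a martingale with mean one, independent of $U_j$, and

$$\operatorname{Var}\frac{M_l}{M_j}=\frac{l-j}{(n+1-l)(n+2-j)}\le\frac{t_l}{(n+1)(1-t_l)}\le\frac{2\omega_j}{n+1}.$$

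Put $h=(8\omega_j/(n+1))^{1/2}$. By Kolmogorov's inequality, $\max_BM_i/M_j\le e^h$ with probability at least $3/4$. If in addition $M_j<e^{-s-h}$, then $U_i>c_i$ for all $i\in B$.

The additional event is $\{U_j>c'\}$, where $1-c'=(1-t_j)e^{-s-h}$ and $c'\ge c_j$. Since $\chi(s+h)\le4\chi(s)+4h^2$, inequality (A.3) gives

$$(n+1)K(t_j,c')\le(n+1)\frac{4\chi(s)+4h^2}{\omega_j}\le16\max_B\kappa_i+32 .$$

Independence and Lemma A.1(b) complete the proof. $\square$

**Lemma A.7.** *Suppose that $c_i\ge t_i$ on $I$, and that each interval $[2^k,2^{k+1})$ contains $\omega_i$ for at most one $i\in I$. Then $\sum_{i\in I}\kappa_i\le C\Lambda(I)$.*

*Proof.* Condition the unordered uniform sample on $\bigcap_IE_i^c$. Let $G$ be the resulting distribution function of one observation, and let $g$ be its density. As in [6], superadditivity of relative entropy with respect to a product measure gives

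$$\Lambda(I)\ge n\mathcal D,\qquad\mathcal D=\int_0^1(g\log g-g+1)\,dx.$$

It therefore suffices to show that $\sum_IK(t_i,c_i)\le C\mathcal D$.

For $i\in I$ we have $G(c_i)\le(i-1)/n\le t_i$. Hence $K(t_i,c_i)\le K(G(c_i),c_i)\le\mathcal D$. This handles the at most two ranks with $1/2\le\omega_i<2$. For the others we use

$$\sum_k\frac1{x_k}\Big(\int_0^{x_k}f\Big)^2\le C\int_0^1f^2\qquad\text{if } f\ge0,\ x_k\le1,\ x_k\asymp2^{-k}. \tag{A.4}$$

To prove (A.4), extend $f$ by zero and bound the $k$th term by $2\int_{x_k}^{2x_k}(x^{-1}\int_0^xf)^2dx$. These intervals have bounded overlap, so Hardy's inequality applies.

*Ranks with $\omega_i<1/2$.* Here $t_i\le c_i<1/2$ and $c_i\asymp\omega_i$. We have

$$K(t_i,c_i)\le\frac{(c_i-t_i)^2}{c_i(1-c_i)}\le\frac2{c_i}\Big(\int_0^{c_i}(1-g)_+\Big)^2 .$$

Since $(1-g)_+^2\le2(g\log g-g+1)$, these terms sum to at most $C\mathcal D$ by (A.4).

*Ranks with $\omega_i\ge2$.* Here $u_i:=1-t_i\le1/2$ and $u_i\asymp1/\omega_i$. Put $\phi(x)=x-1-\log x$ and $q_i=(1-c_i)/u_i\le1$. We have $\phi(x)\le(x-1)^2/2$ for $x\ge1$, and the reverse inequality for $x\le1$. Therefore

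$$K(t_i,c_i)=t_i\phi(c_i/t_i)+u_i\phi(q_i)\le2u_i\phi(q_i).$$

The function $\rho(x)=\sqrt{\phi(\min(x,1))}$ is non-increasing. It is also convex, because on $(0,1)$ its second derivative has the sign of $2\phi(x)-(1-x)^2\ge0$.

Let $w(z)=1/g(G^{-1}(1-z))$, which is finite for almost every $z\in(0,1)$. From $G(c_i)\le t_i$ we obtain

$$\int_0^{u_i}w\le\int_{(c_i,1]}g^{-1}\,dG\le1-c_i.$$

Monotonicity of $\rho$ and Jensen's inequality now give

$$K(t_i,c_i)\le\frac2{u_i}\Big(\int_0^{u_i}\rho(w(z))\,dz\Big)^2 .$$

Finally,

$$\int_0^1\rho(w(z))^2dz=\int_{\{g>1\}}(g\log g-g+1)\,dx\le\mathcal D.$$

Another application of (A.4) completes the proof. $\square$

**Proof of Theorem 2.1.** Let $I_0=\{i:c_i\le t_i\}$ and $I_1=\{i:c_i>t_i\}$. By monotonicity and subadditivity, it suffices to prove $\Lambda\asymp J$ on each of these sets.

An interval of length at most one meets at most three of the intervals $[k\log2,(k+1)\log2)$. If a set of ranks is divided according to which of these intervals contains $\tau_i$, its integral is therefore comparable to the sum of the integrals of the parts.

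*The set $I_0$.* Lemma A.6, applied with critical values $t_i$, shows that $\Lambda(I_0\cap W_k)\le C$. Thus $\Lambda(I_0\cap W_k)$ is comparable to the corresponding rejection probability. Subadditivity and Lemmas A.2 and A.5 yield

$$\Lambda(I_0)\asymp\sum_k\mathbb P\Big(\bigcup_{i\in I_0\cap W_k}E_i\Big)\asymp\sum_kJ(I_0\cap W_k)\asymp J(I_0).$$

*The set $I_1$.* By (A.2) and Lemma A.1(b), $-\log(1-\alpha_i)\asymp1+\kappa_i$ on $I_1$. In each non-empty block $B_k=\{i\in I_1:2^k\le\omega_i<2^{k+1}\}$ choose a rank $i_k$ with the largest $\kappa_i$. For $a<\max_{B_k}\alpha_i$, the covering number of the block lies between $1$ and $1+L(a)$. Hence

$$J(I_1)\asymp\sum_kJ(B_k)\asymp\sum_k(1+\kappa_{i_k}),$$

where the sums run over the non-empty blocks. Lemma A.6 gives $\Lambda(I_1)\le CJ(I_1)$, and Lemma A.7 gives $\sum_k\kappa_{i_k}\le C\Lambda(I_1)$.

It remains to count the blocks with $\kappa_{i_k}\le1$. For such a rank $i=i_k$ we have $D_i(y_i)\le1$, so Lemma A.1(a) gives

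$$0\le\tau_i-\ell_i\le|y_i|\le C.$$

Each window therefore contains at most $C$ of these ranks. Each of them has local level at least $1/e$. By Lemma A.2, their number is at most $C\Lambda(I_1)$. Thus $J(I_1)\le C\Lambda(I_1)$. $\square$

**Proof of Theorem 2.2.** Here $\tau_i=\ell_i$. Put $\theta_i(a)=\min\{1,L(a)/v_i\}$. By (A.1), the ranks with positions in an interval of length $1/L(a)$ have total weight $\sum\theta_i(a)\le C$. Covering a run of consecutive ranks greedily from the left takes at most $1+C\sum\theta_i(a)$ intervals. If $\nu(a)$ is the number of maximal runs in $\{i:\alpha_i>a\}$, then

$$\gamma\sum_{\alpha_i>a}\theta_i(a)\le N(a)\le\nu(a)+C\sum_{\alpha_i>a}\theta_i(a).$$

Now integrate, using $\int_0^1\nu(a)\,da=V/2$ and $\int_0^{\alpha_i}\theta_i(a)\,da\asymp\alpha_i\theta_i(\alpha_i)$. Since also $J\ge\max_i\alpha_i$, Theorem 2.1 gives the result. $\square$

## Appendix B: Proofs of Section 3

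**Proof of Theorem 3.1.** Put $\alpha=\mathbb E_0\psi$.

*Step 1: reduction to a monotone test.* The coordinatewise non-increasing functions form a closed convex cone in $L^2((0,1)^n)$. Let $\psi^*$ be the projection of $\psi$ onto this cone. Truncation to $[0,1]$ preserves monotonicity and does not increase the distance to $\psi$, so $0\le\psi^*\le1$. Moreover,

$$\mathbb E_0[(\psi-\psi^*)f]\le0\qquad\text{for every $f$ in the cone.}$$

Taking $f=\pm1$ gives $\mathbb E_0\psi^*=\alpha$.

For $x<y$, let $F_{x,y}$ be the piecewise linear distribution function through $(0,0)$, $(x,y)$ and $(1,1)$. The likelihood ratio of a sample from $F_{x,y}$ belongs to the cone. Therefore

$$\mathbb E_{F_{x,y}}(1-\psi^*)\le\mathbb E_{F_{x,y}}(1-\psi)\le b_\psi(x,y). \tag{B.1}$$

*Step 2: the critical values.* For $0<x<1$ put $g_x(j)=\mathbb E_0[\psi^*\mid Z(x)=j]$. Given $Z(x)=j$, a random set of $j$ coordinates is uniform on $(0,x)$, and the others are uniform on $(x,1)$. Coupling with nested sets shows that $g_x$ is non-decreasing. Define

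$$j(x)=\min\{j:g_x(j)>1-s^2\},\qquad c_i=\sup\{x:j(x)\le i\},$$

with $\min\emptyset=n+1$ and $\sup\emptyset=0$. Since $g_x(0)\le\alpha<1-s^2$, we have $j(x)\ge1$. The test $\varphi$ with these critical values rejects whenever $Z(x)\ge j(x)$ for some $x$.

*Step 3: the type II error.* The likelihood ratio of $F_{x,y}$ depends on the sample only through $Z(x)$. The left side of (B.1) thus equals $\mathbb E[1-g_x(\mathrm{Bin}(n,y))]$. It follows that

$$\mathbb P\big(\mathrm{Bin}(n,y)<j(x)\big)\le b_\psi(x,y)/s^2. \tag{B.2}$$

If $F(x)\ge y$, then $Z(x)$ is stochastically at least $\mathrm{Bin}(n,y)$. Hence $b_\varphi(x,y)\le b_\psi(x,y)/s^2$.

*Step 4: the level.* We apply a maximal inequality once in each direction of time, a device that goes back to Rota [25]. All probabilities in this step refer to the null hypothesis.

For each $c_i>0$, choose a sequence of points $x$ with $j(x)\le i$ that converges to $c_i$. Let $Q$ be the countable set of all these points. Almost surely, $\varphi=1$ implies $g_x(Z(x))>1-s^2$ for some $x\in Q$.

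Let $\mathcal F_x=\sigma(Z(u):u\le x)$ and $\mathcal G_x=\sigma(Z(u):u\ge x)$. Put

$$M_x=\mathbb E[\psi^*\mid\mathcal F_x],\qquad A=\Big\{\sup_{x\in Q}M_x>1-s\Big\}.$$

Doob's inequality gives $\mathbb P(A)\le\alpha/(1-s)$. For $x\in Q$ we have $M_x\le1-s+s1_A$. Since $Z$ is a Markov process,

$$g_x(Z(x))=\mathbb E[M_x\mid\mathcal G_x]\le1-s+s\,\mathbb P(A\mid\mathcal G_x).$$

Thus $\varphi=1$ implies $\sup_{x\in Q}\mathbb P(A\mid\mathcal G_x)>1-s$ almost surely. Doob's inequality for this reversed martingale gives

$$\mathbb E_0\varphi\le\frac{\mathbb P(A)}{1-s}\le\frac{\alpha}{(1-s)^2}.\qquad\square$$

**Proof of Theorem 3.2.** The test $\varphi_{\Gamma,\beta}$ has type II error at most $\beta$ on $\mathcal A_\Gamma$, which gives the upper bound.

Let $\psi$ be any test with this property. If $\mathbb E_0\psi\ge1/4$, the lower bound is trivial. Otherwise construct $\varphi$ as above with $s=1/2$. By (B.2), $j(x)\le j_{4\beta}(y)$ for all $(x,y)\in\Gamma$. Hence $\varphi_{\Gamma,4\beta}\le\varphi$, and $\mathbb E_0\varphi_{\Gamma,4\beta}\le4\,\mathbb E_0\psi$. $\square$

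## Appendix C: Proofs of Section 4

**Proof of Theorem 4.1.** We write $F=F_n$ and $\sigma_i^2=nt_i(1-t_i)$. Note that $\sigma_i^2\asymp v_i\asymp n2^{-|k|}$ for $i\in W_k$. We begin with one-sided tests.

*Sufficiency.* Let $T=T_n^+(F)\to\infty$. We must show that the infimum of the sum of the two error probabilities tends to zero. Passing to subsequences, we may assume that $m_{(1)}$ either tends to infinity or stays bounded.

In the first case choose $i$ with $\mu_i=m_{(1)}$, and reject if $Z(t_i)\ge nt_i+\mu_i\sigma_i/2$. This test has the form (1.1). The variance of $Z(t_i)$ is $\sigma_i^2\ge1/4$ under the null hypothesis and at most $\sigma_i^2+\mu_i\sigma_i$ under $F$. By Chebyshev's inequality, both error probabilities tend to zero.

In the second case write $T=m\sqrt{\log(er)}$ with $m=m_{(r)}$. Then $r\to\infty$ and $T=O(\sqrt{\log r})$. Only $O(\log r)$ windows contain a rank with $v_i<r$. We can therefore choose $R=\lfloor r/4\rfloor$ ranks with $\mu_i\ge m$ and $v_i\ge r$, in windows whose indices differ pairwise by at least three.

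Define $z$ by $R\bar\Phi(z)=1/T$, where $\bar\Phi$ is the standard normal survival function. Then $z\sim\sqrt{2\log r}$. Reject if

$$Z(t_i)\ge j_i:=\lceil nt_i+z\sigma_i\rceil\quad\text{for one of the chosen ranks } i.$$

This is the test (1.1) with $c_{j_i}=t_i$ and all other critical values zero. Since $\ell_{j_i}-\ell_i\to0$ uniformly, the ranks $j_i$ eventually lie in distinct windows.

We use Cramér's theorem in the form given by Feller [12]. A binomial variable with variance $\sigma^2$ exceeds its mean by at least $x\sigma$ with probability $(1+o(1))\bar\Phi(x)$, provided that $x\to\infty$ and $x^3/\sigma\to0$.

The level of our test is thus at most $(1+o(1))/T$. Under $F$, the count $Z(t_i)$ is stochastically at least $\mathrm{Bin}(n,t_i+m\sigma_i/n)$. So each of the $R$ local powers is at least

$$(1+o(1))\,\bar\Phi(z-m)\ge(1+o(1))\,e^{m(z-m)}\bar\Phi(z).$$

As $m(z-m)\sim\sqrt2\,T$, the sum of the local powers tends to infinity. By Lemma A.2, the power tends to one.

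*Necessity.* Suppose that, along a subsequence, $T_n^+(F)\le M$ and $\mathbb E_0\varphi_n\to0$. We claim that

$$\mathbb P_F(\varphi_n=1,\ X_{1:n}>t_1)\to0. \tag{C.1}$$

Since $nF(t_1)\le1+M$, it will follow that $\limsup\mathbb E_F\varphi_n\le1-e^{-(1+M)}<1$.

Let $r_k$ be the place of $m_k$ in the decreasing rearrangement, with ties broken arbitrarily. For each non-empty window put

$$w_k=\max\Big\{r_k^{-2},\ r_{k-1}^{-2},\ \big(1+\min_{i\in W_k}v_i\big)^{-1}\Big\},\qquad\bar m_k=\max(m_{k-1},m_k).$$

Then

$$\sum_kw_k^{3/4}\le C,\qquad\bar m_k\le M\sqrt{2/L(w_k)}. \tag{C.2}$$

Fix a small $\varepsilon>0$, then a large $v^*=v^*(\varepsilon,M)$, and let $I=\{i:v_i\ge v^*\}$. For $i\in I\cap W_k$, raise $c_i$ to the value $c_i'$ with local level $\alpha_i'=\max(\alpha_i,\varepsilon w_k)$. This can only increase the power. For large $n$ we have $\alpha_i'\le\varepsilon$, and hence $c_i'\le t_i$.

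By Theorem 2.1, the integral of the original test tends to zero. For large $n$, the integral $J'$ of the new critical values on $I$ therefore satisfies

$$J'\le o(1)+C\sum_k\varepsilon w_kL(\varepsilon w_k)\le C\varepsilon^{3/4}.$$

Let $i\in I\cap W_k$ and $y_i'=\ell_i-\operatorname{logit}c_i'$. We have $L(\alpha_i')\le\log(e(1+v_i)/\varepsilon)$. For large $v^*$ this gives $L(\alpha_i')\le v_i$ and, by Lemma A.1, $0\le y_i'\le1/4$. The smallest grid point $t_l\ge c_i'$ thus has $l\in W_{k-1}\cup W_k$, and

$$F(c_i')\le F(t_l)\le c_i'+Cc_i'(1-c_i')\big(v_i^{-1}+\bar m_kv_i^{-1/2}\big).$$

For large $v^*$ it follows that

$$\operatorname{logit}F(c_i')\le\operatorname{logit}c_i'+C\big(v_i^{-1}+\bar m_kv_i^{-1/2}\big).$$

By Lemma A.1(c), the local power $\pi_i=\mathbb P(U_i\le F(c_i'))$ satisfies

$$\pi_i\le\alpha_i'\exp\Big(C\sqrt{L(\alpha_i')}\,\big(v_i^{-1/2}+\bar m_k\big)\Big)\le A\alpha_i',\qquad A=\exp\Big(C\big(1+M\sqrt{L(\varepsilon)}\big)\Big).$$

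In the last step we used (C.2) and $L(\alpha_i')\le L(\varepsilon)L(w_k)$.

For small $\varepsilon$ we have $A\varepsilon\le1/e$, so the positions under $F$ are still the $\ell_i$. The covering number of the local powers at $a$ is then at most that of the levels $\alpha_i'$ at $a/A$. By (2.1), the probability under $F$ of a rejection at a rank in $I$ is at most

$$CAJ'\le CA\varepsilon^{3/4}.$$

This bound tends to zero with $\varepsilon$.

Every rank outside $I$ has $i<2v^*$ or $n+1-i<2v^*$. In the first case $\alpha_i\to0$ forces $nc_i\to0$, so a rejection at $i$ eventually implies $X_{1:n}\le t_1$. In the second case $\alpha_i\to0$ forces $n(1-c_i)\to\infty$. For each fixed $j$,

$$n\big(1-F(t_{n+1-j})\big)\ge j-M\sqrt j-o(1).$$

Hence $n(1-F(c_i))\to\infty$, and the local power at $i$ tends to zero. Letting first $n\to\infty$ and then $\varepsilon\to0$ proves (C.1).

*Two-sided tests.* Let $\check F(x)=1-F(1-x)$. Reflection maps each window into at most two adjacent windows. Therefore

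$$T_n(F)\asymp\max\{T_n^+(F),T_n^+(\check F)\}.$$

If $T_n(F)\to\infty$, a one-sided test in the appropriate direction succeeds. If $T_n(F)$ stays bounded along a subsequence and the level tends to zero, apply (C.1) to both halves of the test. The power is then at most

$$1-\big(F(t_n)-F(t_1)\big)^n+o(1).$$

This stays away from one, because $nF(t_1)$ and $n(1-F(t_n))$ are bounded. $\square$
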